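# Regression from a Small Clean Set and an Adversarial Noisy Set: the Minimax Recovery Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Positioning systems screen their measurements into a clean set and a noisy set. Lin et al. (2019) studied the recovery error of regression on both sets, assuming symmetric noise independent of the features and more clean points than dimensions. For Gaussian features, we remove these assumptions. Only a fraction $\alpha$ of the $m$ noisy points need be accurate, to within $\tau$. An adversary inspects those points and supplies all the others. With $n$ clean points of noise level $\sigma$, $T=\tau/\alpha$ and $m\gtrsim d/\alpha^3$, our estimator has error of order
$$\sigma\sqrt{\frac{\log(1/\alpha)}{n}}+\frac{\sqrt{\sigma T}}{n^{1/4}}+\frac{T}{\sqrt n}+\frac{T}{\sqrt{\log(m/d)}} .$$
It is therefore consistent at any fixed corruption rate below one, with a clean set whose size does not depend on $d$. We prove that this rate is minimax when $n\le d/2$, and that its minimum with $\sigma\sqrt{d/n}$ is minimax when $n\gtrsim d$. Under independent noise the same estimator has the parametric rate. When only labels are corrupted, a second algorithm runs in polynomial time for every fixed corruption rate and accuracy.

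## 1 Introduction

A network of GPS receivers produces many unreliable measurements. Validity tests set aside the suspicious ones, but they reject many good measurements too. Lin et al. [1] proposed to recycle the rejected data by a Filter-Reweight-Retrain (FRR) procedure. Their main result, Theorem 3, bounds the error of a $d$-dimensional linear model learned from $n$ clean and $m$ noisy points. It requires $n\gtrsim d\log^2 d$, and it requires the errors on the noisy set to be i.i.d., symmetric and independent of the features.

Both requirements are restrictive. Measurements are rejected because something went wrong, and the failure may depend on location or satellite geometry. Also, the noisy set is most needed when the clean set is too small to determine the model.

Lin et al. describe an ideal method as one that is consistent, has breakdown point tending to one, and withstands an adaptive adversary. They note that these goals conflict. We show that a small independent clean set reconciles them, for an adversary who may add arbitrary points after seeing the accurate ones. We also determine the best possible error.

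Our method uses the two sets in the opposite order to FRR. The noisy set filters the *parameters*, and the clean set chooses among the survivors. The adversary can make infinitely many parameters survive. However, the survivors have metric entropy bounded independently of $d$, so few clean points are needed to choose well.

There are two costs. We assume Gaussian features, where [1] allows sub-gaussian ones, and Remark 1 shows that some such restriction is necessary. Also, the estimator for corrupted features is an exhaustive search.

Section 2 reviews earlier work and Section 3 gives the model and algorithm. Section 4 proves the upper and lower bounds. Section 5 treats computation and Section 6 concludes.

## 2 Related Work

We compare methods by corruption model, breakdown point and consistency.

For noise independent of the features, Bhatia et al. [2] obtained consistency at a small constant corruption rate. d'Orsi, Novikov and Steurer [3] showed that Huber regression has the optimal error $O(T\sqrt{d/m})$ once $m\gtrsim d/\alpha^2$. We use their theorem for this special case.

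If a constant fraction of points is arbitrary, the noisy set alone does not permit consistency [4]. Diakonikolas, Gao, Kane, Pensia and Xie [5] recover consistency when the features are clean and a minority of labels is corrupted adaptively. We allow a corrupted majority and corrupted features. Like theirs, our lower bound makes many contaminated distributions agree at once.

Combining a trusted sample with a mostly corrupted one is the semi-verified model of Charikar, Steinhardt and Valiant [6]. The usual approach computes a short list of candidates and validates it. For regression, lists were constructed in [7, 8]. Diakonikolas et al. [9] obtain, without a time constraint, a list of length $O(1/\alpha)$ and error $O(T\sqrt{\log(1/\alpha)})$ from $O(d/\alpha^3)$ points. These error bounds do not vanish as the samples grow.

The idea of accepting a longer, dimension-free list in return for higher accuracy is due to Chen, Compton, Kane and Li [10], who studied Gaussian mean estimation. To our knowledge, dimension-free consistency and the minimax rate in $(n,m,d,\alpha,\sigma,\tau)$ are new for regression. Our main tool is Lemma 1. The selection step follows the local entropy method of Le Cam and Birgé [11]. Section 5 borrows dimension reduction by Hermite moments from [12].

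## 3 Our Setting and Algorithm

Subsection 3.1 states the model, and Subsection 3.2 gives the estimator. Throughout, $c$ and $C$ are positive absolute constants that may change between lines, and $\mu$ is the standard Gaussian measure on $\mathbb R^d$.

### 3.1 Clean and Noisy Data

Fix $\sigma,\tau>0$ and $\alpha,\eta\in(0,1/2]$, all known. Put
$$T=\tau/\alpha,\qquad D=d+\log(1/\eta),\qquad L=\log(1/(\alpha\eta)),\qquad k=\lceil\alpha m\rceil .$$

The clean set $\mathcal S$ has $n$ i.i.d. points with $x\sim\mu$ and $y=\langle w^*,x\rangle+\xi$. The noise is independent of $x$ and satisfies $\mathbb Ee^{t\xi}\le e^{t^2\sigma^2/2}$ for all $t$. Write $\ell(w)=\sum_{\mathcal S}(y-\langle w,x\rangle)^2$.

The noisy set $\hat{\mathcal S}$ has $m$ points and is independent of $\mathcal S$. We make one assumption on it.

**Assumption A.** There are independent $g_1,\dots,g_k\sim\mu$ such that, with probability at least $1-\eta$, the noisy set contains points $(g_i,y_i)$, $i\le k$, with $|y_i-\langle w^*,g_i\rangle|\le\tau$.

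We call these points inliers. An adversary who knows $w^*$ and the $g_i$ may choose the inlier errors, the other $m-k$ points and the order. It may not delete inliers or see the clean set.

Assumption A covers i.i.d. sampling in which each point is an inlier with probability $2\alpha$, provided $e^{-\alpha m/4}\le\eta$. In particular it covers the model of [1] with Gaussian features, for any noise law with $\Pr(|\hat\xi|\le\tau)\ge2\alpha$.

### 3.2 Filter-Thin-Retrain Algorithm

Given $w_1,\dots,w_N$ and $x$, scan the predictions $\langle w_i,x\rangle$ in increasing order, breaking ties by index. Select the first, and then each one that exceeds the last selected value by more than $2\tau$. Define
$$A_i=\{x:\ i\text{ is selected}\},\qquad p(x)=\sum_i\mathbf 1_{A_i}(x).$$
Thus $p(x)$ is the largest number of predictions that are pairwise more than $2\tau$ apart.

Let $N_0=\lfloor(m/(\alpha D))^{3/10}\rfloor$. Let $\mathcal A$ contain all sets $A_i$ arising from lists of length at most $N_0$. We call $k$ feature vectors *regular* if every $A\in\mathcal A$ contains at least a fraction $\mu(A)-1/(\alpha N_0)$ of them.

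**Algorithm 1** (input: both sets and a resolution $r$).

1. **Filter.** Let $W$ be the set of $w$ for which some $k$ noisy points have regular features and satisfy $|y-\langle w,x\rangle|\le\tau$.
2. **Thin.** Using only $\hat{\mathcal S}$, choose a maximal subset $\mathcal N\subseteq W$ with pairwise distances at least $r$.
3. **Retrain.** Let $w^{\rm sel}$ minimize $\ell$ over $\mathcal N$.
4. **Project.** Let $\mathcal C$ be the closed ball of radius $5r$ about $w^{\rm sel}$. If $n\ge12D$, intersect it with the ball of radius $C\sigma\sqrt{D/n}$ about the clean least squares estimate. Fit Huber regression with threshold $2\tau$ on $\hat{\mathcal S}$, and output its Euclidean projection $\bar w$ onto $\mathcal C$.

If $W$ or $\mathcal C$ is empty, output zero. Steps 1–3 handle the adversary. Step 4 retains the known rates in easier cases.

**Remark 1.** No dimension-free guarantee holds for all sub-gaussian features. Let $x$ be uniform on $\{\pm1\}^d$ and $w^*=Me_l$, with $l$ uniform. Let the noisy labels be independent fair choices of $\pm M$. Each is exact with probability $1/2$, yet they carry no information about $l$. The clean labels depend on $l$ through only $n$ signs, so $l$ is identified with probability at most $2^n/d$. The scale $M$ is arbitrary.

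**Remark 2.** Theorem 3 of [1] does not hold as printed. Take $d=1$, fair signs for the features and clean errors, and $n$ odd. The initial error $u$ satisfies $1/n\le|u|\le1$. Let the noisy errors have a symmetric density that is constant and positive on $[-3,3]$, and use threshold 2 and unit weights. Given the clean set, $\hat x\hat\xi$ is uniform on $[u-2,u+2]$ among retained points. So FRR converges to its initial estimate as $m\to\infty$, while the stated bound tends to zero. The proof treats the filtered noise as centered, which it is not. Theorem 4(b) gives a valid bound for that model with Gaussian features.

## 4 Theoretical Analysis

Our main result is Theorem 4, and Theorem 5 shows that it is sharp. We begin with three lemmas, proved in the appendices.

Sudakov's inequality says that a Gaussian projection of a separated set has a long range. We need to know that the projected points also fill a constant proportion of a range of that length.

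**Lemma 1.** Suppose $w_1,\dots,w_N$ lie in a ball of radius $\rho$ and are pairwise at least $\rho/4$ apart. For $x\sim\mu$,
$$\mathbb E\,p(x)\ge c\min\{N^{5/6},\ \rho\sqrt{\log N}/\tau\}.$$

The adversary must supply separate points to support well separated predictions. This limits the number of survivors.

**Lemma 2.** Let $m\ge C_0D/\alpha^3$ for a large enough constant $C_0$.

(i) With probability at least $1-2\eta$, $w^*\in W$.

(ii) For every noisy set, $W$ is bounded. For every $\rho\ge CT/\sqrt{\log(m/D)}$, the part of $W$ in any ball of radius $\rho$ can be covered by at most
$$\exp\{C\log(1/\alpha)+CT^2/\rho^2\}$$
balls of radius $\rho/4$.

Comparing two fixed candidates on the clean set also has no cost in dimension.

**Lemma 3.** If $\|w_0-w^*\|\le r$ and $\|w-w_0\|\ge4r$, then
$$\Pr\{\ell(w)\le\ell(w_0)\}\le\Big(1+\frac{\|w-w_0\|^2}{16(\sigma^2+r^2)}\Big)^{-n/2}.$$

**Theorem 4.** There are absolute constants $C_0,C_1,C$ with the following property. Suppose Assumption A holds, $m\ge C_0D/\alpha^3$ and $n\ge C_0L$. Define
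$$R=\sigma\sqrt{\frac Ln}+\frac{\sqrt{\sigma T}}{n^{1/4}}+\frac T{\sqrt n}+\frac T{\sqrt{\log(m/D)}},$$
and run Algorithm 1 with $r=C_1R$.

(a) With probability at least $1-5\eta$,
$$\|\bar w-w^*\|\le\begin{cases}CR,&n<12D,\\ C\min\{R,\ \sigma\sqrt{D/n}\},&n\ge12D.\end{cases}$$

(b) Suppose also that all noisy features are i.i.d. from $\mu$, and that their errors are i.i.d., independent of the features, with $\Pr(|\hat\xi|\le\tau)\ge2\alpha$. Then, with probability at least $1-7\eta$, both (a) and $\|\bar w-w^*\|\le CT\sqrt{D/m}$ hold.

*Proof.* Condition on a noisy set for which $w^*\in W$. Then $\mathcal N$ is a fixed finite set, and it contains some $w_0$ with $\|w_0-w^*\|\le r$. For $j\ge1$ let
$$\mathcal N_j=\{w\in\mathcal N:\ 4^jr\le\|w-w_0\|<4^{j+1}r\}.$$
Apply Lemma 2(ii) successively at radii $4^{j+1}r,4^jr,\dots,r$. A ball of radius $r/4$ contains at most one point of $\mathcal N$, so
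$$\log|\mathcal N_j|\le Cj\log(1/\alpha)+CT^2/r^2 .$$

Put $q=r^2/(\sigma^2+r^2)\le1$. By concavity,
$$\log(1+16^{j-1}q)\ge q\log(1+16^{j-1})\ge qj/2.$$
Lemma 3 and a union bound now give
$$\Pr\{w^{\rm sel}\in\mathcal N_j\}\le\exp\{Cj(L+T^2/r^2)-nqj/4\}.\tag{1}$$
Our hypotheses imply
$$n\ge C_0L,\qquad n\ge C_1^2\frac{T^2}{r^2},\qquad\frac{nr^2}{\sigma^2}\ge C_1^2L,\qquad\frac{nr^2}{\sigma^2}\ge C_1^4\frac{T^2}{r^2}.$$
Since $q\ge\frac12\min\{1,r^2/\sigma^2\}$, large $C_0,C_1$ make (1) at most $e^{-jL}\le(\eta/2)^j$. Summing over $j$ and using Lemma 2(i), we get $\|w^{\rm sel}-w^*\|\le5r$ with probability at least $1-3\eta$.

Suppose $n\ge12D$. With probability at least $1-\eta$, the clean design has smallest singular value at least $\sqrt n-\sqrt d-\sqrt{2\log(1/\eta)}\ge\sqrt n/2$. With probability at least $1-\eta$, the projection of the clean noise onto its column space has norm at most $C\sigma\sqrt D$ (see [13] for both facts). Least squares then has error at most $C\sigma\sqrt{D/n}$.

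Hence $w^*\in\mathcal C$ with probability at least $1-5\eta$. The error is then at most the diameter of $\mathcal C$, which proves (a).

For (b) we use Theorem 1.1 of [3], with the remark there on small failure probabilities. It concerns a standard Gaussian design and a fixed error vector with at least $\alpha m$ entries in $[-\tau,\tau]$. If $m\ge CD/\alpha^2$, the Huber estimator has error at most $CT\sqrt{D/m}$ with probability $1-\eta$. We apply this conditionally on the errors, which have enough small entries with probability $1-\eta$. Projection onto a convex set containing $w^*$ cannot increase the error. ∎

For $n\ge12D$, part (b) gives error $O\big(\sqrt{D/(n/\sigma^2+m/T^2)}\big)$. This rate is inherited from least squares and [3]. The new content is the bound $R$. For fixed $\alpha,\sigma,\tau,\eta$, it tends to zero whenever $n\to\infty$ and $m/d\to\infty$, however small $n$ is relative to $d$.

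Every term of $R$ is necessary, even for i.i.d. data with Gaussian inlier noise. Let $P_w$ be the law of $x\sim\mu$, $y\sim N(\langle w,x\rangle,\tau^2)$. Let $\mathcal Q(w)$ be the set of laws $Q\ge3\alpha P_w$. A draw from such a law is an inlier with probability at least $2\alpha$, so Theorem 4 covers this model. Write $R_*$ for $R$ with $L$ replaced by $\log(1/\alpha)$ and $D$ by $d$.

**Theorem 5.** Let $\alpha\le1/12$, $m\ge d/\alpha^3$ and $n\ge\log(1/\alpha)$, and let the clean noise be $N(0,\sigma^2)$. For every estimator $\hat w$ there are $w^*$ and $Q\in\mathcal Q(w^*)$ such that, for $\hat{\mathcal S}\sim Q^m$, with probability at least $1/4$,
$$\|\hat w-w^*\|\ge\begin{cases}cR_*,&n\le d/2,\\ c\min\{R_*,\ \sigma\sqrt{d/n}\},&n>d/2.\end{cases}$$

*Proof.* Regard $\mathbb R^j$ as a coordinate subspace of $\mathbb R^d$. Call $(j,\rho)$ *hidden* if there is a law $Q_\circ$ such that every $w\in\mathbb R^j$ with $\|w\|\le\rho$ has some $Q_w\in\mathcal Q(w)$ with $m\,\mathrm{KL}(Q_w\|Q_\circ)\le j$.

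*Step 1: a hidden pair forces error $c\min\{\rho,\sigma\sqrt{j/n}\}$, and error $c\rho$ if $j\ge2n$.* We use the following form of Fano's inequality, valid for any event $E$:
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_\circ)+\log2}{\log(1/\mathbb P_\circ(E))}.\tag{2}$$

For the first claim, draw $w$ uniformly from the ball of radius $\rho'=\min\{\rho,\sigma\sqrt{j/n}\}$ in $\mathbb R^j$. Let $\mathbb P$ be the joint law of $w$ and the data. Under $\mathbb P_\circ$, draw the noisy set from $Q_\circ$ and the clean set with parameter zero. The divergence is at most $j+n\rho'^2/(2\sigma^2)\le3j/2$. Under $\mathbb P_\circ$ the data are independent of $w$, so $\mathbb P_\circ(\|\hat w-w\|\le c\rho')\le c^j$.

For the second claim, use radius $\rho$ and change only the noisy set. The divergence is at most $j$. Under $\mathbb P_\circ$, fix all randomness except $w$. Then $\hat w$ depends only on the projection of $w$ onto an $n$-dimensional subspace. The unit balls satisfy $B_n\times B_{j-n}\subseteq\sqrt2B_j$, so Fubini's theorem gives
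$$\mathbb P_\circ(\|\hat w-w\|\le c\rho)\le2^{j/2}c^{j-n}\le(2c)^{j/2}.$$
In both cases (2) is at most $1/2$ for small $c$.

*Step 2: $(j,T/(4\sqrt j))$ is hidden for every $j\le d$.* Let $\varphi_\tau$ be the $N(0,\tau^2)$ density. Then
$$\int\sup_{|t|\le b}\varphi_\tau(y-t)\,dy\le1+b/\tau .$$
So the pointwise supremum of the densities of $P_w$ over the ball has total mass at most $1+\rho\sqrt j/\tau=1+1/(4\alpha)\le1/(3\alpha)$. Normalizing it gives a single law that belongs to every $\mathcal Q(w)$.

*Step 3: $(d,\rho)$ is hidden for $\rho=T/(64\sqrt{\log(m/d)})$.* Under $Q_\circ$ let $x\sim\mu$, and let $y$ be independent with density $q_\circ(y)=(4/T)e^{-8|y|/T}$. For $|t|\le T/16$, the inequality $8\alpha u\le32\alpha^2+u^2/2$ gives
$$q_\circ(y)\ge\frac4Te^{-1/2-32\alpha^2}e^{-(y-t)^2/(2\tau^2)}\ge3\alpha\varphi_\tau(y-t).$$
Under $Q_w$, draw $x\sim\mu$ and put $t=\langle w,x\rangle$. Draw $y$ from $q_\circ$ if $|t|\le T/16$, and from $N(t,\tau^2)$ otherwise. Then $Q_w\in\mathcal Q(w)$. Direct calculation gives $\mathrm{KL}(N(t,\tau^2)\|q_\circ)\le\log(1/\alpha)+8|t|/T$. By Cauchy–Schwarz and the Gaussian tail bound,
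$$\mathrm{KL}(Q_w\|Q_\circ)\le(\log(1/\alpha)+1)\sqrt2\,e^{-T^2/(1024\rho^2)}=\sqrt2(\log(1/\alpha)+1)(d/m)^4\le d/m .$$

*Step 4: a finite list.* Let $j=\min\{d,\lfloor\log_2(1/(3\alpha))\rfloor\}$ and $a=\sigma/(4\sqrt n)$. The average of $P_w$ over $w\in\{\pm a\}^j$ belongs to $\mathcal Q(w)$ for every vertex $w$. For adjacent vertices the clean samples have divergence $1/8$, hence total variation at most $1/4$. By Assouad's lemma, any estimator gets at least $3j/8$ signs wrong on average. It therefore gets at least $j/8$ wrong with probability at least $2/7$. This forces error $c\sigma\sqrt{\min\{d,\log(1/\alpha)\}/n}$.

*Step 5: the four terms.* It suffices to treat each term of $R_*$ separately. Step 4 gives the first, since $d\ge\log(1/\alpha)$ when $n\le d/2$. Steps 1 and 3 give the fourth. Steps 1 and 2 give the third, with $j=2n$ if $n\le d/2$ and $j=d$ otherwise.

The second term equals $T/\sqrt{j_*}=\sigma\sqrt{j_*/n}$, where $j_*=T\sqrt n/\sigma$.

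- If $j_*<1$, it is dominated by the first term.
- If $1\le j_*\le d$, use Steps 1 and 2 with $j=\lfloor j_*\rfloor$.
- If $j_*>d$ and $n\le d/2$, it is dominated by the third term.
- If $j_*>d$ and $n>d/2$, the choice $j=d$ forces error $c\sigma\sqrt{d/n}$. ∎

Take $\eta=1/30$. Under their common hypotheses, the two theorems determine the minimax error up to absolute constants for $n\le d/2$ and for $n\ge12D$. In the intermediate range $n\asymp d$ they match whenever $R\lesssim\sigma$.

They also give two rules for planning data collection. Consider a target error $\epsilon\le\min\{\sigma,\tau\}$ well below $\sigma\sqrt{d/n}$.

- The clean set needs size of order $\sigma^2T^2/\epsilon^4$, whatever the dimension.
- The noisy set needs $\log(m/d)$ of order $T^2/\epsilon^2$. Step 3 corrupts only labels, so dependence of the noise on the features already destroys the $m^{-1/2}$ rate.

## 5 A Polynomial-Time Algorithm for Corrupted Labels

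We now keep the features clean, as in [1], but still allow asymmetric noise that depends on them. The noisy points are i.i.d. with
$$x\sim\mu,\qquad\Pr\{|y-\langle w^*,x\rangle|\le\tau\mid x\}\ge\alpha\quad\text{almost surely}.\tag{3}$$

**Theorem 6.** Assume (3), and let $B\ge\|w^*\|$ be known. Let $0<r\le\min\{\tau,B\}$ and $K_*=C\tau^2/(\alpha^7r^2)$. Suppose
$$n\ge C(1+\sigma^2/r^2)L,\qquad m\ge(2d)^{K_*}\log^2(2B/r)/\eta .$$
There is an algorithm with error at most $10r$ with probability at least $1-3\eta$. It uses $\mathrm{poly}(n,m,d)\,(2B/r)^{\exp(K_*)}$ arithmetic operations and singular value decompositions.

For fixed $\alpha$ and $\tau/r$, the cost is polynomial in the sample sizes, $d$ and $B/r$, although the exponents are large. The construction in Step 4 above satisfies (3). So for constant $\eta$, $\alpha\le1/12$, $r\le c\sigma$ and $d\ge\log(1/\alpha)$, the number of clean points is optimal up to a constant.

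*Proof.* Set
$$N=\lceil3/\alpha\rceil,\qquad\lambda=8N^2\tau/r,\qquad\beta=\tfrac12e^{-2N\lambda^2},\qquad\delta=\tau/\sqrt{2\log(8/\beta)}\le r .$$
Let $K$ be the least integer for which $\gamma=2^{-K}\le(\alpha/10)e^{-1600T^2/\delta^2}$. Then $K=O(\tau^2/(\alpha^7r^2))$.

*Step 1: a residual window reveals the error direction.* Suppose $u=w^*-w$ satisfies $\rho/2\le\|u\|\le\rho$, where $\rho\ge\delta$. Put $v=u/\|u\|$ and $b=\tau\rho/\delta\ge\max\{\tau,\rho\}$. The events
$$E_l=\{|y-\langle w,x\rangle-4lb|<2b\},\qquad1\le l\le\lceil4/\alpha\rceil,$$
are disjoint, so one has probability at most $\alpha/4$. For this $l$, let $f(z)=\Pr(E_l\mid\langle v,x\rangle=z)$ and $z_l=4lb/\|u\|\le40T/\delta$. By (3), $f\ge\alpha$ on $(z_l-1,z_l+1)$.

Expand $f=\sum_jf_jh_j$ in orthonormal Hermite polynomials, so that $f_0\le\alpha/4$ and $|f_j|\le1$. With $g\sim N(0,1)$, Mehler's formula gives
$$\sum_{j\ge0}2^{-j}f_jh_j(2z_l)=\mathbb Ef(z_l+\tfrac{\sqrt3}2g)\ge\alpha/2 .$$
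Cramér's inequality $|h_j(z)|\le1.09e^{z^2/4}$ yields $\sum_{j\ge1}2^{-j}|f_j|\ge2\gamma$. The terms with $j>K$ contribute at most $\gamma$. Hence $|f_j|\ge\gamma$ for some $1\le j\le K$.

Let $H_j(x)$ be the symmetric Hermite tensor, normalized so that $\langle H_j(x),v^{\otimes j}\rangle=h_j(\langle v,x\rangle)$ for unit $v$. Put $M=\mathbb E[\mathbf 1_{E_l}H_j(x)]$. Then $\langle M,v^{\otimes j}\rangle=f_j$, and $\|M\|_F\le1$ by Bessel's inequality. The average $\hat M$ over $m'$ fresh noisy points satisfies $\mathbb E\|\hat M-M\|_F^2\le d^K/m'$.

Suppose $\|\hat M-M\|_F\le\gamma/4$, and view $\hat M$ as a $d\times d^{j-1}$ matrix. Then $\|\hat M^\top v\|\ge3\gamma/4$ and $\|\hat M\|_F\le2$. All singular values after the first $64/\gamma^2$ are at most $\gamma/4$. The leading left singular vectors therefore contribute at least $\gamma^2/2$ to $\|\hat M^\top v\|^2$, and one of them, $e$, has $|\langle e,v\rangle|\ge\gamma/4$. Consequently one of $w\pm(\gamma\rho/8)e$ is within $\rho\sqrt{1-\gamma^2/64}$ of $w^*$.

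*Step 2: build a list.* Start with the list $\{0\}$ and $\rho=B$. In each round, keep every current $w$ and add the points $w\pm(\gamma\rho/8)e$ for all $l$, all $j\le K$ and all leading singular vectors $e$. Then multiply $\rho$ by $\sqrt{1-\gamma^2/64}$. Stop when $\rho\le\delta$, which takes at most $t=\lceil128\gamma^{-2}\log(B/\delta)\rceil$ rounds.

Use $m'=\lceil16td^K/(\gamma^2\eta)\rceil$ fresh points per round. If the best candidate is within $\rho/2$ of $w^*$, keeping it suffices. Otherwise Step 1 applies, and fails with probability at most $\eta/t$ by Markov's inequality. With probability at least $1-\eta$, the final list $\mathcal L$ thus contains some $w_1$ within $\delta$ of $w^*$. Also $\log|\mathcal L|\le e^{CK}\log(2B/r)$.

*Step 3: filter the list.* For every $N$ members of $\mathcal L$ with pairwise distances at least $r$, form the region $A$ on which their predictions are pairwise more than $4\tau$ apart. We claim $\mu(A)\ge\beta$.

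Work in the span of these members, and draw $x$ there from $N(0,\lambda^2I)$. Then $\Pr(x\notin A)\le2N^2\tau/(\lambda r)=1/4$ and $\Pr(\|x\|^2>4N\lambda^2)\le1/4$. On the remaining event, the standard Gaussian density is at least $e^{-2N\lambda^2}$ times the density of $x$. This proves the claim.

Draw $C(N\log(2|\mathcal L|)+\log(1/\eta))/(\alpha\beta)$ fresh noisy points. Retain $w\in\mathcal L$ if, in every region, at least a fraction $\alpha/2$ of these points have absolute residual at most $2\tau$.

We have $\mu\{|\langle w_1-w^*,x\rangle|>\tau\}\le\beta/4$. So, conditionally on any region, $w_1$ has such a residual with probability at least $3\alpha/4$. By Chernoff's bound and a union bound, with probability at least $1-\eta$ every region receives points and $w_1$ is retained.

No $N$ retained candidates can be pairwise at least $r$ apart. In their own region each point supports at most one of them, whereas $N\alpha/2>1$.

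*Step 4: retrain.* A maximal $r$-separated set of retained candidates has fewer than $N$ members, and one is within $2r$ of $w^*$. Minimize $\ell$ over this set. By Lemma 3 with $2r$ in place of $r$, the error exceeds $10r$ with probability at most
$$N\big(1+4r^2/(\sigma^2+4r^2)\big)^{-n/2}\le\eta .$$

Since $1/\beta\le e^{CK}$, we used at most $(2d)^{CK}\log^2(2B/r)/\eta$ noisy points. The cost is at most $\mathrm{poly}(n,m,d)|\mathcal L|^{N+1}$. ∎

## 6 Conclusion

For Gaussian features, we determined the minimax error of regression from a clean set and an adversarial noisy set. Consistency needs neither symmetric noise nor noise independent of the features, and the clean set need not grow with the dimension. We leave open the range $m\ll d/\alpha^3$, the transition at $n\asymp d$ for very accurate clean labels, and efficient computation when features are corrupted.

## A Proof of Lemma 1

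Translating all $w_i$ leaves $p$ unchanged. After rescaling the $w_i$ and $\tau$ together, we may assume that the ball is the unit ball. Since $p\ge1$, we may also assume $N\ge64$.

Form $G=\lfloor N^{5/6}\rfloor$ disjoint groups of $\lfloor N^{1/6}\rfloor$ vectors. Sudakov's inequality [13] states that an $s$-separated set $F$ has $\mathbb E\max_{w\in F}\langle w,x\rangle\ge cs\sqrt{\log|F|}$. So each group has expected maximum at least $M=c\sqrt{\log N}$, and we may take $M\le G$.

Deleting a vector from a group of size at least two lowers its expected maximum by at most $2/\sqrt{2\pi}<1$. A single vector has expected maximum zero. We can therefore shrink group $a$ to a nonempty set $F_a$ whose expected maximum is within 1 of $aM/G$.

Write $x=(x'+x'')/\sqrt2$ with independent $x',x''\sim\mu$. Let $v_a$ maximize $\langle w,x'\rangle$ over $F_a$, and let $M_a$ be the maximum. It is a 1-Lipschitz function of $x'$, so the Gaussian Poincaré inequality gives $\mathbb E(M_a-aM/G)^2\le2$.

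Fix $a\ne b$. Put $\Delta=M_a-M_b$ and $\nu=(a-b)M/G$, so that $\mathbb E(\Delta-\nu)^2\le8$. Given $x'$, the variable $\sqrt2\langle v_a-v_b,x\rangle$ is Gaussian with mean $\Delta$ and standard deviation in $[1/4,2]$. Its unconditional density at $t$ is therefore at most
$$\mathbb E\frac C{1+(t-\Delta)^2}\le\frac{2C\,\mathbb E[1+(\Delta-\nu)^2]}{1+(t-\nu)^2}\le\frac{18C}{1+(t-\nu)^2}.$$
As $b$ varies, $\nu$ runs through an arithmetic progression of step $M/G\le1$. These densities thus sum to at most $CG/M$ at every $t$.

Join $a$ and $b$ by an edge when $|\langle v_a-v_b,x\rangle|\le2\tau$, and let $e$ be the number of edges. Integrating the densities gives $\mathbb Ee\le C\tau G^2/M$. By Turán's theorem there is an independent set of size at least $G^2/(G+2e)$. Its predictions are pairwise more than $2\tau$ apart. Jensen's inequality gives
$$\mathbb E\,p(x)\ge\frac{G^2}{G+2\mathbb Ee}\ge\frac1{1/G+C\tau/M}.\qquad∎$$

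## B Proof of Lemma 2

(i) Padding a list with repeated entries does not change its selection sets, so it suffices to consider lists of length $N_0$. Fix $s\ge d$ feature vectors. Their membership in $A_i$ is determined by $i$ and by the signs of $\langle w_a-w_b,x\rangle$ and $\langle w_a-w_b,x\rangle-2\tau$. These are at most $2N_0^2s$ affine functions of $N_0d$ variables, so they have at most $(4eN_0s/d)^{N_0d}$ sign patterns. Shattering requires $2^s\le N_0(4eN_0s/d)^{N_0d}$. Hence $\mathcal A$ has VC dimension at most $CN_0d\log N_0$.

For a class of VC dimension $V$, all empirical frequencies from $k$ samples are within $C\sqrt{(V+\log(1/\eta))/k}$ of their probabilities, with probability $1-\eta$. This is the VC law of large numbers [13] combined with the bounded differences inequality. For $g_1,\dots,g_k$ the deviation is at most
$$C\sqrt{\frac{N_0D\log N_0}{\alpha m}}\le\frac1{\alpha N_0}\cdot C\sqrt{\frac{\log N_0}{N_0^{1/3}}}\le\frac1{\alpha N_0}.$$
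Here we used $N_0^{10/3}\le m/(\alpha D)$, and that $N_0$ is large when $C_0$ is. The inlier features are then regular, and Assumption A gives (i).

(ii) Take $w_1,\dots,w_N\in W$ with $N\le N_0$. A noisy point $(x,y)$ satisfies both $x\in A_i$ and $|y-\langle w_i,x\rangle|\le\tau$ for at most one $i$, because selected predictions are more than $2\tau$ apart. By regularity, at least $k(\mu(A_i)-1/(\alpha N_0))$ noisy points satisfy both conditions for $i$. Summing gives $m\ge k(\mathbb E\,p(x)-1/\alpha)$, so
$$\mathbb E\,p(x)\le2/\alpha.\tag{4}$$

If $W$ were unbounded, it would contain $N_0$ points with arbitrarily large mutual distances. Then $\mathbb E\,p(x)$ would approach $N_0>2/\alpha$, contradicting (4).

Now suppose the $w_i$ lie in a ball of radius $\rho$ and are $\rho/4$-separated. Lemma 1 and (4) give
$$N\le N(\rho):=\max\{(C/\alpha)^{6/5},\ \exp(CT^2/\rho^2)\}.$$
The quantity $(m/(\alpha D))^{3/10}$ is at least both $C_0^{3/10}\alpha^{-6/5}$ and $(m/D)^{3/10}$. Our assumptions on $m$ and $\rho$ therefore ensure $N(\rho)+1\le N_0$. A separated set with more than $N(\rho)$ points would contain one with exactly $\lfloor N(\rho)\rfloor+1\le N_0$ points, which is impossible. A maximal separated set thus has at most $N(\rho)$ points, and it provides the cover. ∎

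## C Proof of Lemma 3

For one clean point put $a=\langle w-w_0,x\rangle$ and $b=\langle w_0-w^*,x\rangle$. Write $b=\theta a+b'$, where $b'$ is a centered Gaussian independent of $a$. Then $|\theta|\le1/4$ and $\operatorname{Var}b'\le r^2$. The point contributes
$$Z=(1+2\theta)a^2+2a(b'-\xi)\ge a^2/2+2a(b'-\xi)$$
to $\ell(w)-\ell(w_0)$.

Let $s^2=\sigma^2+r^2$ and $t=1/(8s^2)$. Integrating first over $b'$ and $\xi$,
$$\mathbb Ee^{-tZ}\le\mathbb Ee^{-ta^2/2+2t^2s^2a^2}=\mathbb Ee^{-a^2/(32s^2)}=\Big(1+\frac{\|w-w_0\|^2}{16s^2}\Big)^{-1/2}.$$
Independence of the $n$ clean points and Markov's inequality complete the proof. ∎
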